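# Consistent Scores for Discrete Causal Graphs without Resolution of Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

Unobserved confounding makes the likelihood of a causal model singular, and the usual justification of score-based structure learning then fails. Bellot, Zhang and Bareinboim showed that, for discrete observables, the widely applicable Bayesian information criterion is still sound and parsimonious. Their proof invokes Watanabe's asymptotic theory and, through it, resolution of singularities. In this paper, we give a direct proof. First, we show that sliding the fibres of a semialgebraic set toward the coordinate hyperplanes reduces its asymptotic volume to linear programming. Second, we derive the expansion of the marginal likelihood, including the existence and rationality of the learning coefficient. Third, we obtain consistency of the score by differentiating a limit of convex functions. For Dirichlet priors, the only input from algebraic geometry is the Tarski–Seidenberg theorem.

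## 1 Introduction

Causal discovery seeks to recover a graph from the constraints that it places on observed data. With unobserved confounders, these constraints go beyond conditional independence. For example, the instrumental variable graph implies no independence among its observed variables, yet it restricts their distribution by an inequality [14]. A score for comparing such graphs should be *sound*, rejecting graphs that cannot generate the data, and *parsimonious*, preferring the more constrained of two graphs that can.

Bellot, Zhang and Bareinboim [2, Thm. 2] established both properties for the widely applicable Bayesian information criterion (WBIC) on a finite parameterization of causal models. The difficulty in their proof is carried by two theorems of Watanabe, which expand the marginal likelihood [19] and the WBIC [20, Thm. 4]. That route brings the Kullback–Leibler divergence into monomial form by Hironaka's theorem [12], expands a Schwartz distribution in each chart, and controls an empirical process on the resolved manifold.

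Several works simplify parts of this route. Bhattacharya, Pati and Plummer [3] replace distribution theory by probabilistic arguments, starting from the monomial form. Lin [13] reduces discrete models to polynomial ideals, whose invariants again rest on resolution. Greenblatt [11] obtains volume expansions from an elementary resolution algorithm. Comte, Lion and Rolin [7] describe the volumes of subanalytic families using a preparation theorem. Each of these approaches relies on coordinates in which the relevant functions are monomials times units.

This paper proves the consistency theorem, and the expansion [2, Thm. 1] on which its statement depends, without constructing such coordinates. Only the *volume* of the set of nearly optimal parameters matters, so we may rearrange that set, even discontinuously. One compression per coordinate makes it downward closed and keeps it semialgebraic. The order of its volume can then be read from the dominant monomials of its defining polynomials. The randomness of the sample is handled by one inequality for empirical frequencies.

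The volume law itself is classical [7, 11], and the individual tools are borrowed. Compression is the one-sided Steiner symmetrization familiar from combinatorics [6]. Dominant monomials underlie Newton polyhedra [18] and logarithmic limit sets [1]. The replacement of the divergence by a polynomial follows [13], and our last steps adapt the Abelian and monotone density arguments of regular variation [4]. Our contribution is the use of compression in place of resolution, which we have not found in earlier work, and the short proof that results.

### 1.1 Preliminaries

We follow the notation of [2]. A *structural causal model* (SCM) has observed variables $\boldsymbol V$ with finite domains $\Omega_V$, independent exogenous variables $\boldsymbol U$ with arbitrary domains, and assignments $V\leftarrow f_V(\boldsymbol{Pa}_V,\boldsymbol U_V)$. Its acyclic *causal graph* $\mathcal G$ records the arguments of each assignment. We write $\mathcal P(\mathcal G)$ for the set of distributions of $\boldsymbol V$ generated by SCMs compatible with $\mathcal G$.

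The *c-components* are the classes of observed variables linked by chains of shared exogenous parents. The one containing the children of $U$ is $\boldsymbol C(U)$, and $Pa(\boldsymbol C)$ consists of $\boldsymbol C$ and its observed parents.

The data $\bar{\boldsymbol v}=(\boldsymbol v^{(1)},\dots,\boldsymbol v^{(n)})$ are i.i.d. from a fixed distribution $P$. Its support $\Omega_+$ need not be all of $\Omega_{\boldsymbol V}$. We write $\hat P$ for the empirical distribution and $L_n=-\sum_i\log P(\boldsymbol v^{(i)})$. Finally, a function $F$ has *order* $(\lambda,m)$, where $\lambda\ge0$ and $m\in\{0,1,\dots\}$, if for some $c>0$,
$$F(\epsilon)\sim c\,\epsilon^{\lambda}\log^m(1/\epsilon)\qquad(\epsilon\downarrow0).$$

## 2 Consistency of the Score in the Presence of Unobserved Confounders

We state the results in the order in which they are needed. Appendix A lists the background facts, and Appendix B contains the proofs.

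### 2.1 Parameterizations and priors

We start from the cardinality bound of [15, 21], in the form used in [2].

**Proposition 1.** *Let $d_U=|\Omega_{Pa(\boldsymbol C(U))}|$. Then $\mathcal P(\mathcal G)$ consists of the distributions*
$$q_{\boldsymbol\omega}(\boldsymbol v)=\sum_{\boldsymbol u}\prod_{V}\mathbb 1\{\xi_V^{(\boldsymbol{pa}_V,\boldsymbol u_V)}=v\}\prod_U\theta_{U,u},\qquad\boldsymbol\omega=(\boldsymbol\xi,\boldsymbol\theta),\tag{1}$$
*where each $\boldsymbol\theta_U$ is a probability vector on $\{1,\dots,d_U\}$ and each $\xi_V$ is a table with entries in $\Omega_V$.*

Thus $\boldsymbol\xi$ ranges over a finite set, $\boldsymbol\theta$ ranges over a product $\Theta$ of simplices, and $q_{\boldsymbol\omega}$ is polynomial in $\boldsymbol\theta$. The likelihood is $P(\bar{\boldsymbol v}\mid\mathcal G,\boldsymbol\omega)=\prod_iq_{\boldsymbol\omega}(\boldsymbol v^{(i)})$. Its integral against a prior $\Pi$ is the marginal likelihood $P(\bar{\boldsymbol v}\mid\mathcal G)$.

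We work with the prior of [2, Sec. 3.1], in which $\boldsymbol\xi$ is uniform and the $\boldsymbol\theta_U$ are independent Dirichlet vectors with arbitrary positive hyperparameters $\boldsymbol\alpha$. The proofs in [2] also admit densities that are a positive smooth function times a nonnegative analytic one. Appendix C extends every result below to those priors.

### 2.2 Volumes by compression

A *family* is a semialgebraic set $A\subset(0,1)\times(0,1)^d$, with sections $A_\epsilon=\{x:(\epsilon,x)\in A\}$. It is *downward closed* if $x\in A_\epsilon$ and $0<x'\le x$, coordinatewise, imply $x'\in A_\epsilon$. For $\gamma\in(0,\infty)^d$, let $\mu_\gamma$ be the measure with density $\prod_ix_i^{\gamma_i-1}$.

**Lemma 1 (Compression).** *For every family $A$ and positive vector $\gamma$, there are a downward closed family $D$, a positive vector $\gamma'$ and $c>0$ such that $\mu_\gamma(A_\epsilon)=c\,\mu_{\gamma'}(D_\epsilon)$ for all $\epsilon$. If $\gamma$ is rational, so is $\gamma'$.*

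**Lemma 2 (Volume).** *If $D$ is a downward closed family, then $\mu_\gamma(D_\epsilon)$ either vanishes for all small $\epsilon$ or has an order $(\lambda,m)$. If $\gamma$ is rational, so is $\lambda$.*

In the coordinates $x_i=\epsilon^{w_i}$, the set $D_\epsilon$ approaches a finite union of polyhedra. The exponent $\lambda$ is the minimum of $\gamma\cdot w$ on this union, and $m$ is the dimension of the set of minimizers.

For example, take $\gamma=(1,1)$. The set $\{x_1^2x_2^2\le\epsilon\}$ is downward closed and corresponds to $\{w\ge0:w_1+w_2\ge1/2\}$, so its area has order $(1/2,1)$. The ridge $\{(x_1-x_2)^2\le\epsilon\}$ is not downward closed, and most of its area lies in a strip too thin for these coordinates to detect. Sliding its fibres to $x_1=0$ places it between $(0,\sqrt\epsilon)\times(0,1)$ and $(0,2\sqrt\epsilon)\times(0,1)$. The polyhedron is now $\{w_1\ge1/2,\ w_2\ge0\}$, and the order is $(1/2,0)$.

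### 2.3 Asymptotics of the marginal likelihood

Define the divergence and its empirical counterpart, both possibly $+\infty$, by
$$K(\boldsymbol\omega)=\sum_{\boldsymbol v\in\Omega_+}P(\boldsymbol v)\log\frac{P(\boldsymbol v)}{q_{\boldsymbol\omega}(\boldsymbol v)},\qquad K_n(\boldsymbol\omega)=\sum_{\boldsymbol v:\hat P(\boldsymbol v)>0}\hat P(\boldsymbol v)\log\frac{P(\boldsymbol v)}{q_{\boldsymbol\omega}(\boldsymbol v)}.$$
Then $-\log P(\bar{\boldsymbol v}\mid\mathcal G,\boldsymbol\omega)=L_n+nK_n(\boldsymbol\omega)$. Lemmas 1 and 2 determine the prior mass near the true distribution.

**Proposition 2.** *If $P\in\mathcal P(\mathcal G)$, then $\Pi(K\le\epsilon)$ has an order $(\lambda_{\mathcal G},m_{\mathcal G})$. If $\boldsymbol\alpha$ is rational, so is $\lambda_{\mathcal G}$.*

The next lemma is all that we need to know about the sample.

**Lemma 3.** *For each $\delta\in(0,1)$ there are random variables $R_n=\mathcal O_p(1/n)$ such that, with probability tending to 1,*
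$$(1-\delta)K(\boldsymbol\omega)-R_n\le K_n(\boldsymbol\omega)\le(1+\delta)K(\boldsymbol\omega)+R_n\quad\text{for all }\boldsymbol\omega.\tag{2}$$

**Theorem 1.** *If $P\in\mathcal P(\mathcal G)$, then*
$$-\log P(\bar{\boldsymbol v}\mid\mathcal G)=L_n+\lambda_{\mathcal G}\log n-m_{\mathcal G}\log\log n+\mathcal O_p(1).\tag{3}$$

Eq. (3) determines $\lambda_{\mathcal G}$, which is therefore the *learning coefficient* of [2, Thm. 1]. The condition on $\boldsymbol\alpha$ in Prop. 2 loses nothing. The priors satisfying the analyticity condition of [2] are covered by Appendix C with $\boldsymbol\alpha=(1,\dots,1)$.

### 2.4 Soundness and parsimony

**Definition 1 (WBIC [20]).** *Let $\beta=1/\log n$, and let $\mathbb E_\beta$ denote expectation under the distribution proportional to $P(\bar{\boldsymbol v}\mid\mathcal G,\boldsymbol\omega)^\beta\,\Pi(d\boldsymbol\omega)$. Then*
$$\mathcal S_{\rm WBIC}(\mathcal G,\bar{\boldsymbol v})=-\mathbb E_\beta\log P(\bar{\boldsymbol v}\mid\mathcal G,\boldsymbol\omega).$$
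*The score is $+\infty$ if the marginal likelihood is zero.*

The consistency theorem of [2] makes two assumptions on the graphs being compared.

**Assumption 1.** *When $P\in\mathcal P(\mathcal G_1)\setminus\mathcal P(\mathcal G_2)$, the log marginal likelihood of $\mathcal G_1$ exceeds that of $\mathcal G_2$ by at least a fixed positive multiple of $n$, with probability tending to 1.*

**Assumption 2.** *When $P\in\mathcal P(\mathcal G_1)\subset\mathcal P(\mathcal G_2)$, we have $\lambda_{\mathcal G_1}<\lambda_{\mathcal G_2}$.*

The inclusion is read as proper, since no graph has a smaller coefficient than itself. Assumption 1 will not be needed.

**Theorem 2.** *If $P\in\mathcal P(\mathcal G)$, then*
$$\mathcal S_{\rm WBIC}(\mathcal G,\bar{\boldsymbol v})=L_n+\lambda_{\mathcal G}\log n+o_p(\log n).\tag{4}$$
*Moreover, $\mathcal S_{\rm WBIC}(\mathcal G_1,\bar{\boldsymbol v})<\mathcal S_{\rm WBIC}(\mathcal G_2,\bar{\boldsymbol v})$ with probability tending to 1 in each of the following cases.*

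1. *(Soundness) $P\in\mathcal P(\mathcal G_1)$ and $P\notin\mathcal P(\mathcal G_2)$.*
2. *(Parsimony) $P\in\mathcal P(\mathcal G_1)\subset\mathcal P(\mathcal G_2)$ and Assumption 2 holds.*

This contains [2, Thm. 2]. The true parameters may lie on the boundary of $\Theta$, and both $P$ and $q_{\boldsymbol\omega}$ may have zero entries.

## 3 Conclusions

We proved soundness and parsimony of the WBIC for discrete causal graphs with arbitrary unobserved confounders. Compression and linear programming produce the learning coefficient, and convexity transfers it to the score. The method gives leading terms only. It does not recover the full series of [11] or the $\mathcal O_p(\sqrt{\log n})$ remainder of [20], neither of which is needed for consistency.

## References

[1] D. Alessandrini. Logarithmic limit sets of real semi-algebraic sets. arXiv:0707.0845.

[2] A. Bellot, J. Zhang, and E. Bareinboim. Scores for learning discrete causal graphs with unobserved confounders. Technical Report R-83, version of June 2023. Conference version in *AAAI*, 2024.

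[3] A. Bhattacharya, D. Pati, and S. Plummer. Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537.

[4] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] B. Bollobás and I. Leader. Compressions and isoperimetric inequalities. *J. Combin. Theory Ser. A*, 56:47–62, 1991.

[7] G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 44:884–888, 2000.

[8] J. Denef and L. van den Dries. $p$-adic and real subanalytic sets. *Ann. of Math.*, 128:79–138, 1988.

[9] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.*, 15:189–193, 1986.

[10] L. van den Dries, A. Macintyre, and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.*, 140:183–205, 1994.

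[11] M. Greenblatt. Resolution of singularities, asymptotic expansions of oscillatory integrals, and related phenomena. arXiv:0709.2496.

[12] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. *Ann. of Math.*, 79:109–326, 1964.

[13] S. Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. arXiv:1003.5338.

[14] J. Pearl. On the testability of causal models with latent and instrumental variables. In *Uncertainty in Artificial Intelligence 11*, pages 435–443, 1995.

[15] D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.*, 18:910–926, 2018.

[16] H. Rubin and O. Wesler. A note on convexity in Euclidean $n$-space. *Proc. Amer. Math. Soc.*, 9:522–523, 1958.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

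[18] A. N. Varchenko. Newton polyhedra and estimation of oscillating integrals. *Funct. Anal. Appl.*, 10:175–196, 1976.

[19] S. Watanabe. Algebraic analysis for singular statistical estimation. In *Algorithmic Learning Theory*, pages 39–50, 1999.

[20] S. Watanabe. A widely applicable Bayesian information criterion. *J. Mach. Learn. Res.*, 14:867–897, 2013.

[21] J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. In *ICML*, 2022.

# Appendix

## A Background

A set is *semialgebraic* if membership in it is determined by the signs of finitely many real polynomials. Apart from basic analysis and probability, Appendix B uses three facts.

- **Tarski–Seidenberg** [5]. A set defined by polynomial inequalities, Boolean operations and quantifiers over real variables is semialgebraic.
- **Minkowski–Weyl** [17]. A nonempty rational polyhedron in $[0,\infty)^d$ is the sum of the convex hull of its finitely many vertices, which are rational, and a cone in $[0,\infty)^d$.
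- **Carathéodory's theorem for means** (see [16]). The mean of a bounded random vector in a $k$-dimensional affine space is a convex combination of at most $k+1$ of its values.

## B Proofs

### B.1 Parameterization

*Proof of Prop. 1 (after [15, 21]).* Eq. (1) is the distribution of an SCM compatible with $\mathcal G$. Conversely, distinct c-components have disjoint sets of exogenous parents. The distribution of any compatible SCM is therefore the product over c-components of
$$Q_{\boldsymbol C}(\boldsymbol v_{Pa(\boldsymbol C)})=\mathbb E\prod_{V\in\boldsymbol C}\mathbb 1\{f_V(\boldsymbol{pa}_V,\boldsymbol U_V)=v\}.$$
Fix $U$ and let $\boldsymbol C=\boldsymbol C(U)$. The vector $Q_{\boldsymbol C}\in\mathbb R^{d_U}$ is the mean of the vectors obtained by fixing $U=u$. By acyclicity, the entries of each of these sum to $|\Omega_{Pa(\boldsymbol C)\setminus\boldsymbol C}|$, so they lie in one affine hyperplane. By Carathéodory's theorem, a law for $U$ on at most $d_U$ points gives the same $Q_{\boldsymbol C}$. The other factors do not involve $U$. Repeat this for each $U$. ∎

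### B.2 Compression

*Proof of Lemma 1.* Substituting $x_i^N$ for each $x_i$, with $N$ a large integer, we may assume that every $\gamma_i>1$. Since $x_i^{\gamma_i-1}=(\gamma_i-1)\int_0^{x_i}r_i^{\gamma_i-2}dr_i$, the quantity $\mu_\gamma(A_\epsilon)$ is a constant multiple of $\mu_{\gamma'}(B_\epsilon)$, where
$$B_\epsilon=\{(x,r):x\in A_\epsilon,\ 0<r_i<x_i\text{ for all }i\},\qquad\gamma'=(1,\dots,1,\gamma_1-1,\dots,\gamma_d-1).$$
The family $B$ is downward closed in each coordinate $r_i$. For $i=1,\dots,d$ in turn, replace every fibre parallel to the $x_i$-axis by the interval $(0,h)$, where $h$ is the total length of that fibre. This operation has three properties.

*It preserves the measure of each section.* This is Fubini's theorem, since the density does not depend on $x_i$.

*It preserves semialgebraicity.* The fibres are defined by a fixed number of univariate polynomials of bounded degree. Hence each is a union of at most $k$ intervals and points, for a fixed $k$. The condition $h>x_i$ says that there exist $a_1\le b_1\le\dots\le a_k\le b_k$ such that every $(a_j,b_j)$ lies in the fibre and $\sum_j(b_j-a_j)>x_i$. Tarski–Seidenberg applies.

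*It makes the family downward closed in $x_i$, and keeps it so in any coordinate where it already was.* Indeed, decreasing such a coordinate can only enlarge the $x_i$-fibre, and hence its length.

After $d$ steps we have the required family $D$. ∎

### B.3 Volume of a downward closed family

*Proof of Lemma 2.* Put $\epsilon=e^{-\tau}$ and $x_i=e^{-s_i}$, and let $E\subset(0,\infty)^{1+d}$ be the set $D$ in the coordinates $y=(\tau,s)$. Each section $E_\tau$ is upward closed, and
$$\mu_\gamma(D_\epsilon)=\int_{E_\tau}e^{-\gamma\cdot s}\,ds.$$

**Step 1: Dominant monomials.** Each polynomial defining $D$ becomes a finite sum $\sum_jc_je^{-\ell_j(y)}$, with distinct integer linear forms $\ell_j$. Let $\mathcal L$ be the finite set of all nonzero differences of these forms. Their kernels cut $\mathbb R^{1+d}$ into open convex cones, the *chambers*. Call $y$ *deep* if $|\ell(y)|>R$ for every $\ell\in\mathcal L$. For a large fixed $R$, the term with the least $\ell_j(y)$ determines the sign of each sum at a deep point. Therefore:

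**(a)** In each chamber, either all deep points belong to $E$ or none do.

A finite sum of real exponentials in one variable has eventually constant sign. Therefore:

**(b)** Along any half-line, membership in $E$ is eventually constant.

**Step 2: A polyhedral cover.** Let $\Gamma_1,\dots,\Gamma_J$ be the chambers whose deep points belong to $E$. They lie in the positive orthant, since every point of a chamber has a deep positive multiple. Hence $W_j=\{w:(1,w)\in\overline{\Gamma}_j\}$ is a nonempty rational polyhedron in $[0,\infty)^d$.

For $\tau>R$, the points $s$ with $(\tau,s)$ not deep lie in at most $|\mathcal L|$ slabs of width at most $2R$. These occupy volume $\mathcal O(b^{d-1})$ in any cube of side $b$. So for a large fixed $b$, every such cube contains a deep point. If $s\in E_\tau$, the whole cube $s+[0,b]^d$ lies in $E_\tau$, and a deep point of this cube lies in some $\tau W_j$. Thus
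$$E_\tau\subset\bigcup_{j=1}^J\bigl(\tau W_j-[0,b]^d\bigr)\qquad(\tau>R).\tag{5}$$
If $J=0$, the volume is eventually zero. Otherwise, partition $E_\tau$ into pieces $E^j_\tau$ by assigning each point to the first set in (5) that contains it. The sets $\{(\tau,s):\tau>R,\ s\in\tau W_j-[0,b]^d\}$ are convex, so they meet lines in intervals. Each piece, viewed as a set of pairs $(\tau,s)$, therefore inherits (b).

**Step 3: Each piece has a limit.** Fix $j$. Let $\lambda_j$ be the minimum of $\gamma\cdot w$ on $W_j$, let $M_j$ be the polytope of minimizers, and let $m_j=\dim M_j$. The minimum is attained at a vertex, so $\lambda_j$ is rational if $\gamma$ is. For some $C>0$,
$$\operatorname{dist}(w,M_j)\le C(\gamma\cdot w-\lambda_j)\qquad(w\in W_j).$$
Indeed, a large $C$ works at the finitely many vertices, and then on their convex hull by convexity. Adding a nonnegative vector preserves the inequality once $C\ge1/\min_i\gamma_i$. Rescaling and allowing a bounded shift, we get
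$$\operatorname{dist}(s,\tau M_j)\le C(\gamma\cdot s-\lambda_j\tau)+C'\qquad(s\in E_\tau^j).\tag{6}$$

Write $s=\tau w+z$, with $w$ in the affine hull of $M_j$ and $z$ orthogonal to its directions. Then $\gamma\cdot s=\lambda_j\tau+\gamma\cdot z$ and $ds=\tau^{m_j}dw\,dz$, where $dw$ is a unit mass if $m_j=0$. Hence
$$e^{\lambda_j\tau}\tau^{-m_j}\int_{E^j_\tau}e^{-\gamma\cdot s}ds=\iint\mathbb 1\{\tau w+z\in E_\tau^j\}\,e^{-\gamma\cdot z}\,dw\,dz.\tag{7}$$
By (b), the integrand converges pointwise as $\tau\to\infty$. For $\tau\ge1$, orthogonality gives $\operatorname{dist}(s,\tau M_j)\ge\operatorname{dist}(w+z,M_j)$. By (6), the integrand is then at most
$$\exp\{(C'-\operatorname{dist}(w+z,M_j))/C\},$$
which is integrable because $M_j$ is compact. By dominated convergence, (7) has a finite limit.

**Step 4: The total limit is positive.** Choose $j$ with $\lambda_j$ least and, subject to this, $m_j$ greatest. Put $(\lambda,m)=(\lambda_j,m_j)$. By Step 3, $e^{\lambda\tau}\tau^{-m}\mu_\gamma(D_\epsilon)$ has a finite limit.

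Take a deep point $(\tau_0,s_0)\in\Gamma_j$. Adding any vector of $\overline\Gamma_j$ leaves it deep in $\Gamma_j$. Since $E_\tau$ is upward closed,
$$s_0+(\tau-\tau_0)M_j+[0,1]^d\subset E_\tau\qquad(\tau>\tau_0).$$
For large $\tau$, this set has volume at least a positive multiple of $\tau^m$, and $\gamma\cdot s\le\lambda\tau+\mathcal O(1)$ on it. The limit is therefore positive. ∎

### B.4 Prior mass and sampling error

Let $\psi(r)=e^r-1-r\ge0$, and put $r_{\boldsymbol v}=\log(q_{\boldsymbol\omega}(\boldsymbol v)/P(\boldsymbol v))$ for $\boldsymbol v\in\Omega_+$. Since both distributions sum to one,
$$K=\sum_{\boldsymbol v\in\Omega_+}P(\boldsymbol v)\psi(r_{\boldsymbol v})+\sum_{\boldsymbol v\notin\Omega_+}q_{\boldsymbol\omega}(\boldsymbol v).\tag{8}$$

*Proof of Prop. 2.* For each $\boldsymbol\xi$, the function
$$H(\boldsymbol\omega)=\sum_{\boldsymbol v\in\Omega_+}\frac{(q_{\boldsymbol\omega}(\boldsymbol v)-P(\boldsymbol v))^2}{2P(\boldsymbol v)}+\sum_{\boldsymbol v\notin\Omega_+}q_{\boldsymbol\omega}(\boldsymbol v)$$
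is a polynomial in $\boldsymbol\theta$. A Dirichlet vector can be written as $x/\sum_ix_i$, where $x$ has density proportional to $\prod_ix_i^{\alpha_i-1}$ on $\{x>0:\sum_ix_i<1\}$. Doing this for each $U$ expresses $\Pi(H\le\epsilon)$ as a constant times $\sum_{\boldsymbol\xi}\mu_{\boldsymbol\alpha}(A^{\boldsymbol\xi}_\epsilon)$, for finitely many families $A^{\boldsymbol\xi}$.

This sum is positive for every $\epsilon>0$, because $H$ has a zero by Prop. 1 and $\Pi$ has full support. By Lemmas 1 and 2 it has an order $(\lambda,m)$, with $\lambda$ rational if $\boldsymbol\alpha$ is.

As functions of $q_{\boldsymbol\omega}$, both $K$ and $H$ vanish at $P$ and are bounded away from zero outside any neighbourhood of $P$. By (8) and $\psi(r)\sim r^2/2$, their ratio tends to 1 as $q_{\boldsymbol\omega}\to P$. So for each $\delta\in(0,1)$ and all small $\epsilon$,
$$\Pi(H\le(1-\delta)\epsilon)\le\Pi(K\le\epsilon)\le\Pi(H\le(1+\delta)\epsilon).$$
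Letting $\epsilon\to0$ and then $\delta\to0$ shows that $\Pi(K\le\epsilon)\sim\Pi(H\le\epsilon)$. ∎

*Proof of Lemma 3.* With probability tending to 1, the support of $\hat P$ is $\Omega_+$. Then $K$ and $K_n$ are infinite at the same parameters, so suppose that they are finite.

The function $\psi$ is positive away from zero, quadratic near zero, and of at least linear growth. Hence $|r|\le C(\sqrt{\psi(r)}+\psi(r))$ for all $r$. By (8), $\psi(r_{\boldsymbol v})\le K/P(\boldsymbol v)$. It follows that
$$|K_n-K|\le\|\hat P-P\|_1\max_{\boldsymbol v\in\Omega_+}|r_{\boldsymbol v}|\le\eta_n(\sqrt K+K),$$
where $\eta_n=C_P\|\hat P-P\|_1$ and $C_P$ depends only on $P$. Chebyshev's inequality gives $\eta_n=\mathcal O_p(n^{-1/2})$, so $\eta_n\le\delta/2$ with probability tending to 1. Since $\eta_n\sqrt K\le\delta K/2+\eta_n^2/(2\delta)$, Eq. (2) holds with $R_n=\eta_n^2/(2\delta)$. ∎

### B.5 Marginal likelihood and consistency

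*Proof of Thm. 1.* Let $F(\epsilon)=\Pi(K\le\epsilon)$, which has order $(\lambda,m)=(\lambda_{\mathcal G},m_{\mathcal G})$. Put $Z(t)=\int e^{-tK}d\Pi$ and $Z_n(t)=\int e^{-tK_n}d\Pi$. By Fubini's theorem and dominated convergence,
$$Z(t)=\int_0^\infty e^{-u}F(u/t)\,du\sim c\,t^{-\lambda}\log^mt\qquad(t\to\infty)\tag{9}$$
for some $c>0$. For the domination, note that $F(\epsilon)\le C\epsilon^\lambda(1+|\log\epsilon|)^m$ for all $\epsilon>0$. So for $t\ge e$, the integrand divided by $t^{-\lambda}\log^mt$ is at most $Ce^{-u}u^\lambda(2+|\log u|)^m$.

On the event of Lemma 3,
$$e^{-tR_n}Z((1+\delta)t)\le Z_n(t)\le e^{tR_n}Z((1-\delta)t)\qquad(t>0).\tag{10}$$
Take $t=n$ and $\delta=1/2$. Since $P(\bar{\boldsymbol v}\mid\mathcal G)=e^{-L_n}Z_n(n)$ and $nR_n=\mathcal O_p(1)$, Eq. (3) follows. ∎

*Proof of Thm. 2.* Let $t_n=n/\log n$, and for $a>0$ put
$$g_n(a)=\log\frac{Z_n(at_n)}{Z(t_n)}.$$
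On the event of Lemma 3, $g_n$ is finite and differentiable, and it is convex by Hölder's inequality. Differentiating under the integral gives
$$-g_n'(1)=t_n\mathbb E_\beta K_n=\frac{\mathcal S_{\rm WBIC}(\mathcal G,\bar{\boldsymbol v})-L_n}{\log n}.$$
Since $t_nR_n\to0$ in probability and $\delta$ is arbitrary, (9) and (10) give $g_n(a)\to-\lambda\log a$ in probability for each $a$. For $0<h<1$, convexity gives
$$\frac{g_n(1)-g_n(1-h)}{h}\le g_n'(1)\le\frac{g_n(1+h)-g_n(1)}{h}.$$
Letting $n\to\infty$ and then $h\to0$ shows that $g_n'(1)\to-\lambda$ in probability. This is (4).

For soundness, the divergence $K$ of $\mathcal G_2$ is positive and lower semicontinuous on a compact set, so $K\ge\kappa>0$. Lemma 3 with $\delta=1/2$ gives, with probability tending to 1,
$$\mathcal S_{\rm WBIC}(\mathcal G_2,\bar{\boldsymbol v})-L_n\ge n\kappa/2-\mathcal O_p(1).$$
By (4), the same quantity for $\mathcal G_1$ is $\mathcal O_p(\log n)$.

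For parsimony, (4) applies to both graphs and gives
$$\mathcal S_{\rm WBIC}(\mathcal G_2,\bar{\boldsymbol v})-\mathcal S_{\rm WBIC}(\mathcal G_1,\bar{\boldsymbol v})=\bigl(\lambda_{\mathcal G_2}-\lambda_{\mathcal G_1}+o_p(1)\bigr)\log n.$$
By Assumption 2, this is positive with probability tending to 1. ∎

## C General priors

Let the prior have density $\rho_{\boldsymbol\xi}(\boldsymbol\theta)\varphi_{\boldsymbol\xi}(\boldsymbol\theta)$ with respect to the prior of Sec. 2.1. Here $\rho_{\boldsymbol\xi}$ is positive and continuous on $\Theta$, and $\varphi_{\boldsymbol\xi}$ is analytic near $\Theta$ and nonnegative on it. When $P\in\mathcal P(\mathcal G)$, the support of the prior must contain a parameter generating $P$, as otherwise (3) is false. This is automatic if no $\varphi_{\boldsymbol\xi}$ vanishes identically on $\Theta$.

The form of the prior was used only to show that $\Pi(H\le\epsilon)$ has an order, with rational exponent for rational $\boldsymbol\alpha$. We prove this for the present priors.

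### C.1 Continuous and polynomial factors

Suppose first that $\rho=1$ and $\varphi$ is polynomial. Rescale so that $\varphi<1$, and append to $A^{\boldsymbol\xi}_\epsilon$ a coordinate $0<x_0<\varphi_{\boldsymbol\xi}(\boldsymbol\theta)$ with $\gamma_0=1$. Lemmas 1 and 2 then apply as before.

For general $\rho$, choose polynomials $\tilde\rho_{\boldsymbol\xi}$ with $|\rho_{\boldsymbol\xi}/\tilde\rho_{\boldsymbol\xi}-1|\le\delta$, and absorb them into $\varphi$. The resulting masses are comparable, so their order $(\lambda,m)$ does not depend on $\delta\in(0,1)$. The upper and lower limits of $\Pi(H\le\epsilon)/(\epsilon^\lambda\log^m(1/\epsilon))$ are then positive and finite, with ratio at most $(1+\delta)/(1-\delta)$. Let $\delta\to0$.

### C.2 Analytic factors

The same argument works for analytic $\varphi$ once Lemmas 1 and 2 are extended to a larger class of families. A *restricted analytic function* agrees on a cube $[-1,1]^k$ with a function analytic near that cube, and is zero elsewhere. A *term* is built from coordinates and real constants by sums, products, reciprocals (with $1/0=0$) and restricted analytic functions. We use the analytic version of Tarski–Seidenberg, which concerns definability and says nothing about volumes.

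> **Fact** [8, 9, 10]. The sets determined by the signs of finitely many terms, called globally subanalytic, are closed under Boolean operations and real quantifiers. The fibres of any such set parallel to a coordinate axis have a bounded number of connected components.

Covering $\Theta$ by finitely many small cubes shows that the families of C.1 are globally subanalytic. By the Fact, the proof of Lemma 1 is unchanged. The proof of Lemma 2 needs only (a), for some finite set $\mathcal L$ of nonzero integer forms and some $R$, and (b).

*Proof of (a).* We show that for each term, after enlarging $\mathcal L$ and $R$, its value at $e^{-y}$ on the deep points of each chamber is
$$e^{-\ell_0(y)}\,G(u),\qquad u=(e^{-\ell_1(y)},\dots,e^{-\ell_k(y)}).\tag{11}$$
Here $G$ is a convergent power series, the $\ell_i$ are integer forms, and $\ell_1,\dots,\ell_k$ are positive on the chamber. Further enlargement makes $u$ as small as we wish.

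First, any expression (11) can be *normalized* so that $G=0$ or $G(0)\ne0$. For a multi-index $\nu$, put $\ell_\nu=\sum_{i\ge1}\nu_i\ell_i$. Evaluation at one point of the chamber shows that $\ell_\nu=\ell_{\nu'}$ implies $|\nu|\le C|\nu'|$. Collecting the monomials with equal $\ell_\nu$ onto one representative therefore keeps the coefficients exponentially bounded. So we may assume that distinct monomials of $G$ have distinct forms.

A subset of $\mathbb N^k$ has finitely many minimal elements (Dickson's lemma). Thus a nonzero $G$ is a finite sum $\sum_\nu u^\nu G_\nu(u)$ over its minimal exponents, with $G_\nu(0)\ne0$. Add the differences of the corresponding forms $\ell_\nu$ to $\mathcal L$. On each new chamber, factor out the largest $u^\nu$ and treat the ratios of the others to it as new arguments. This gives the normalization. In particular, (11) has constant sign on the deep points of each chamber after enlargement.

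Now induct on terms. Coordinates, constants and products are immediate, and reciprocals follow from normalization. For a sum, add the difference of the two forms $\ell_0$ to $\mathcal L$, if it is nonzero, and factor out the larger exponential.

For a restricted analytic function $f(T_1,\dots,T_j)$, we may assume that the signs of all $1\pm T_i$ are constant. Either the value is zero throughout, or all $|T_i|\le1$. In the latter case, normalize each $T_i$ and add its form $\ell_0$, if nonzero, to $\mathcal L$. For nonzero $T_i$, boundedness prevents $\ell_0$ from being negative on the chamber. So each $T_i$ is a convergent series in small exponentials, with constant term in $[-1,1]$. Composition with $f$ gives (11). This completes the induction, and constancy of signs gives (a). ∎

*Proof of (b).* Consider a half-line $ta+z$, $t>0$, with $a\ne0$. Choose a basis of the additive group generated by the entries of $a$. This gives $a=Ba'$, where $B$ is an integer matrix and the entries of $a'$ are linearly independent over $\mathbb Q$. The set $\{y':By'+z\in E\}$ is again a globally subanalytic set in logarithmic coordinates, so it satisfies (a). No nonzero integer form vanishes at $a'$. Hence $ta'$ is deep in one fixed chamber for all large $t$, which proves (b). ∎

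Thus Prop. 2 and Thms. 1 and 2 hold for all the priors of this appendix.
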